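# PLUG-IN CONFIDENCE BANDS FOR GAUSSIAN FUNCTIONAL DATA ALWAYS UNDERCOVER

Claude

*Autonomous unpublished manuscript*

*Abstract:* The usual simultaneous confidence band for a mean curve takes its threshold from a Gaussian process with the empirical correlation of the data. We ask what this substitution costs when the $n$ curves are Gaussian and their covariance is arbitrary. The band undercovers for every sample size, every covariance and every level above one half. Even with a multivariate Student threshold, its coverage never exceeds the nominal level. If $c$ is the threshold for known covariance, the loss of coverage lies between constant multiples of $\min(1,c^3/n)$ and $\min(1,c^4/n)$, and both orders are attained. Simulation on a sphere reduces the error to $O(c^2/n)$. No smoothness, entropy or eigenvalue condition is needed. Applications to goodness-of-fit tests and prediction bands are given.

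## 1. Introduction

A simultaneous confidence band (SCB) must be wide enough to contain the largest standardized error of a function estimator. The right width depends on the correlation of the errors, which usually has to be learned from the same data.

For functional data, Degras (2011) simulates a Gaussian process with the empirical correlation of the smoothed curves, and proves that the resulting band is asymptotically exact. The same construction, often with a multivariate Student law, is standard in multiple comparisons (Hothorn, Bretz and Westfall, 2008). Telschow and Schwartzman (2022) found by simulation that Degras's band undercovers in small samples. They, and Liebl and Reimherr (2023), propose other thresholds for smooth processes.

In high-dimensional statistics the construction is called the Gaussian multiplier bootstrap (Chernozhukov, Chetverikov and Kato, 2013). When singular covariances are allowed, the best error bounds we know are of order $n^{-1/2}$, up to logarithmic or complexity factors (Lopes and Masini, 2026; Chernozhukov and Koike, 2026). The second-order results of Koike (2026) and Das (2026) require eigenvalues bounded away from zero, which excludes smoothed curves on a fine grid. Finite-sample regions based on sign changes are studied by Arlot, Blanchard and Roquain (2010) and Zinovev (2026).

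The closest work is Imai (2026). Let $c$ denote the threshold for known covariance. Imai identifies $c^4/n$ as the scale on which Studentization can matter, and gives conditions and an example in which the multiplier band undercovers asymptotically. Imai also proposes a threshold based on normalized multipliers and proves its asymptotic validity under an entropy condition when $c^3=o(n)$.

Here we ask whether the error of the plug-in band has a sign and a size that can be determined for all covariances at once. We take the curves to be Gaussian, as in the first simulation model of Degras (2011), so that the whole error comes from covariance estimation. This is narrower than the sampling assumptions of the works above. In return we obtain an exact inequality at every sample size, and sharp upper and lower bounds that depend on the covariance only through $c$. We also obtain a rate for Imai's threshold, which extends its range of validity for Gaussian curves to $c^2=o(n)$.

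Section 2 defines the model and the thresholds. The main results are in Section 3 and their applications in Section 4. Section 5 shows that the bounds are attained, and Section 6 contains a discussion. All proofs are in the Appendix.

## 2. Model and plug-in thresholds

In the model of Degras (2011) one observes
$$Y_{ij}=\mu(x_j)+Z_i(x_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p, \tag{2.1}$$
and forms the curves $X_i(x)=\sum_jW_j(x)Y_{ij}$ with local linear weights $W_j$. We make one assumption.

**(G)** The curves $X_1,\dots,X_n$, $n\ge2$, are independent copies of a Gaussian process with continuous paths on a compact metric space $D$. Its mean is $m$, its variance $\sigma^2$ is not identically zero, and its correlation is $\rho$.

This holds in (2.1), for any design and any deterministic continuous weights, when the $Z_i$ and the errors are Gaussian. The space $D$ may be finite, and all the objects may depend on $n$.

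Put $\nu=n-1$. Let $\hat\mu$, $\hat\sigma^2$ and $\hat\rho$ be the empirical mean, variance (with divisor $\nu$) and correlation of the $X_i$. The norm $\|\cdot\|$ is the supremum norm over a fixed countable dense subset $D_0$ of $\{\sigma>0\}$. For a threshold $k$, consider the band
$$B(k)=\big[\hat\mu(x)-k\hat\sigma(x)/\sqrt n,\ \hat\mu(x)+k\hat\sigma(x)/\sqrt n\big],\qquad x\in D,$$
where $B(\infty)$ contains every function. By continuity, almost surely, $B(k)$ contains $m$ if and only if $T\le k$, where
$$T(x)=\sqrt n\,\frac{\hat\mu(x)-m(x)}{\hat\sigma(x)},\qquad T=\sup_{x\in D_0}|T(x)|.$$

Let $\mathcal G(0,\rho)$ denote a centered Gaussian process with covariance $\rho$, and let $s\sim\chi_\nu/\sqrt\nu$ be independent of everything else. Given $\gamma\in(0,1)$, we define three $(1-\gamma)$-quantiles:

- the *ideal threshold* $c\in(0,\infty]$, that of $\|\mathcal G(0,\rho)\|$;
- the *plug-in threshold* $\hat c$, that of $\|\mathcal G(0,\hat\rho)\|$ given the data;
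- the *Student threshold* $\hat c_t$, that of $\|\mathcal G(0,\hat\rho)\|/s$ given the data.

The band in Theorem 2 of Degras (2011) is $B(\hat c)$. Its coverage deficit is
$$\Delta=1-\gamma-\mathbb P(T\le\hat c).$$

## 3. Finite-sample coverage

The first result gives the sign of the error and the second gives its size.

**Theorem 1.** *Assume (G). For every $\gamma\in(0,1)$,*
$$\mathbb P(T\le\hat c_t)\le1-\gamma .$$
*If $\gamma<1/2$, then $\hat c\le\hat c_t$ and $\Delta>0$.*

**Theorem 2.** *Let $\gamma\in(0,1/2)$. There are constants $a,C>0$, depending only on $\gamma$, such that under (G)*
$$a\min\Big(1,\frac{c^3}{n}\Big)\ \le\ \Delta\ \le\ C\min\Big(1,\frac{c^4}{n}\Big). \tag{3.1}$$

*Remarks.*

1. *Number of curves.* Along any sequence of models, the band is asymptotically exact if $c^4=o(n)$, and only if $c^3=o(n)$. Section 5 shows that neither exponent can be improved.

2. *Size of the grid.* If $D$ has $p$ points, then $c^2\le2\log(2p/\gamma)$. Hence $\Delta\le C\log^2(2p)/n$ for every correlation matrix, singular or not. If $c$ stays bounded as the grid is refined, $\Delta$ is exactly of order $1/n$.

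3. *The Student threshold.* Equality holds in the first assertion of Theorem 1 when $D$ is a single point. The proof gives more than the statement: on a finite grid, the Student plug-in $p$-value is never larger than the exact $p$-value of the rotation test (Langsrud, 2005), sample by sample.

4. *Reported simulations.* Table 1 of Degras (2011) shows coverages up to 0.970 for nominal 95% normal bands in a Gaussian model. Those simulations replace $\hat\rho$ by a shrinkage estimator. Theorem 1 and Corollary 1 below show that such coverage is impossible with $\hat\rho$ itself.

## 4. Applications

### 4.1 Bands for the regression function

Smoothing makes $m$ differ from $\mu$. Suppose that $\mu$ is continuous and put $\beta=\sqrt n\sup_D|m-\mu|/\sigma$, with $0/0=0$.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$a\min(1,c^3/n)\le1-\gamma-\mathbb P\big(\mu\in B(\hat c)\big)\le C\,(c^4/n+c\beta).$$

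In the setting of Theorem 2 of Degras (2011) with Gaussian $Z_i$, the process $X_1-m$ has the law of $\sqrt n(\hat\mu-m)$. It therefore converges weakly to a continuous Gaussian process with positive variance. Thus $c$ is bounded, and the coverage error in that theorem is $O(n^{-1}+\beta)$.

### 4.2 A corrected threshold

Let $n\ge3$. Draw a standard normal vector in $\mathbb R^n$, compute its empirical correlation with $(X_1(x),\dots,X_n(x))$, and take the supremum of the absolute value over $D_0$. Let $\hat q$ be the $(1-\gamma)$-quantile of this supremum given the data. Define
$$\hat c_\circ=\frac{\sqrt\nu\,\hat q}{\sqrt{1-\hat q^2}},\qquad \hat c_I=F_\nu^{-1}\Big(F_{\nu-1}\big(\sqrt{1-1/\nu}\;\hat c_\circ\big)\Big),$$
where $F_k$ is the Student distribution function with $k$ degrees of freedom. Both thresholds are infinite if $\hat q=1$. The second is that of Imai (2026), with $n-1$ degrees of freedom and no Monte Carlo error. The first omits Imai's final quantile transformation.

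**Theorem 3.** *Assume (G), $n\ge3$ and $\gamma\in(0,1/2)$. For $k=\hat c_\circ$ and for $k=\hat c_I$,*
$$|\mathbb P(T\le k)-(1-\gamma)|\le C\,c^2/n,$$
*where $C$ depends only on $\gamma$. Moreover $\mathbb P(T\le\hat c_\circ)\ge1-\gamma-\frac54\nu^{-2/3}$, whatever the value of $c$.*

In particular, when $n^{1/3}\le c=o(n^{1/2})$, the plug-in band fails for every covariance and the corrected bands are asymptotically exact for every covariance.

### 4.3 Goodness-of-fit tests and prediction

The goodness-of-fit test of Degras (2011) applies the plug-in band to the curves $W(x)^\top(\mathbf I-\mathbf P)Y_i$, where $\mathbf P$ projects onto a candidate linear model. Under the null hypothesis these curves have mean exactly zero. For Gaussian data and any fixed bandwidth, the size of the test therefore exceeds its nominal value by an amount satisfying (3.1), with $c$ computed from these curves.

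If $X_0$ is a new curve, then $(X_0-\hat\mu)/\sqrt{1+1/n}$ has the law of $\sqrt n(\hat\mu-m)$ and is independent of the residuals $X_i-\hat\mu$. The prediction band $\hat\mu\pm k\sqrt{1+1/n}\,\hat\sigma$ thus has coverage $\mathbb P(T\le k)$ for each of our thresholds, and Theorems 1–3 apply to it unchanged.

## 5. Two extreme examples

Pure measurement noise attains the upper bound in (3.1), and a linear model with random coefficients attains the lower bound.

**Proposition 1.** *Let $\gamma\in(0,1/2)$, and let $\asymp$ denote equality up to factors depending only on $\gamma$.*

*(i) If $D$ has $p$ points and the $X_1(x)$ are independent with positive variances, then $c^2\asymp\log(2p)$ and $\Delta\asymp\min(1,c^4/n)$.*

*(ii) If $D$ is the unit sphere of $\mathbb R^r$ and $X_i(x)=\langle\xi_i,x\rangle$ with $\xi_i\sim N(0,I_r)$, then $c^2\asymp r$ and $\Delta\asymp\min(1,c^3/n)$.*

## 6. Discussion

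For Gaussian curves, estimating the covariance always costs coverage, and the ideal threshold determines the cost up to a factor of order $c$. The corrected thresholds use the same simulations as the plug-in threshold, with each multiplier vector centered and normalized.

We have treated exact quantiles and deterministic bandwidths, and have not evaluated the constants. We do not claim that the rate in Theorem 3 is optimal. The proofs depend on the rotation invariance of Gaussian samples. Whether errors of order $1/n$ persist for non-Gaussian curves with unrestricted covariance is not settled here.

## A. Proof of Theorem 1

### A.1 Notation and standard facts

Until Section C we assume that $D$ is finite and $\sigma>0$. Except in the first assertion of Theorem 1, $\gamma<1/2$, so that $c,\hat c\ge\Phi^{-1}(3/4)>0.67$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. The letters $a,C,\epsilon$ denote positive constants depending only on $\gamma$. They can all be chosen locally uniformly in $\gamma\in(0,1/2)$. We write $\mathbb P^*$ for probability given the data and $M=\|\mathcal G(0,\rho)\|$.

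We use the following results.

**(F1)** If $F$ is the distribution function of the largest absolute value of jointly Gaussian $N(0,1)$ variables, then $\Phi^{-1}\circ F$ is concave on $(0,\infty)$ (Ehrhard, 1983) and has slope at least one (Borell, 1975). In particular, a quantile of $M$ of fixed order is within a constant of $\mathbb EM$. Both are bounded below, so both are comparable to $c$.

**(F2)** If $F$ is the distribution function of a 1-Lipschitz function on the sphere $S^{k-1}$, $k\ge3$, then $\Phi^{-1}(F(t+\delta))\ge\Phi^{-1}(F(t))+\delta\sqrt{k-2}$ for $\delta>0$ (Bakry and Ledoux, 1996).

**(F3)** If the coordinates of $\zeta(x)\in\mathbb R^k$ are independent copies of $\mathcal G(0,\rho)$, then
$$\mathbb P\Big(\max_x\big||\zeta(x)|-\mathbb E\chi_k\big|>\mathbb EM+y\Big)\le2e^{-y^2/2},\qquad y>0.$$
This is the inequality of Gordon (1985) combined with Gaussian concentration.

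**(F4)** If $Y$ is uniform on a ball and the $u_x$ are finitely many vectors, then $\mathbb P(|\langle Y,u_x\rangle|\le t_x\text{ for all }x)$ is log-concave in the vector $(t_x)$ (Prékopa, 1973).

Let $\zeta(x)\in\mathbb R^n$ have coordinates $(X_i(x)-m(x))/\sigma(x)$, and let $e=n^{-1/2}(1,\dots,1)$. Write
$$v(x)=\frac{\zeta(x)}{|\zeta(x)|}=b(x)e+\sqrt{1-b(x)^2}\,u(x),\qquad u(x)\perp e,\quad|u(x)|=1.$$
The $u(x)$ depend only on the residuals, and
$$\hat\rho(x,x')=\langle u(x),u(x')\rangle,\qquad T(x)=\lambda(b(x)),\quad\text{where }\lambda(t)=\frac{\sqrt\nu\,t}{\sqrt{1-t^2}}.$$
Define the seminorms
$$N(y)=\max_x|\langle y,v(x)\rangle|,\qquad N_0(y)=\max_x|\langle y,u(x)\rangle|.$$
Then $T=\lambda(N(e))$. Given the data, $\|\mathcal G(0,\hat\rho)\|$ has the law of $N_0(g)$, with $g$ standard Gaussian in $e^\perp$.

Let $\omega$ be the uniform probability on $S^{n-1}$, and $\omega_e$ that on the equator $S^{n-1}\cap e^\perp$. The proofs compare three $p$-values:
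$$\pi_1=\omega\{N>N(e)\},\qquad\pi_2=\omega_e\{N>N(e)\},\qquad\pi_3=\omega_e\{N_0>N(e)\}.$$
The law of the family $(v(x))$ is invariant under rotations, and $N$ has no atoms under $\omega$. Replacing $e$ by an independent uniform point shows that **$\pi_1$ is uniform on $(0,1)$**.

### A.2 An inequality for spherical caps

We slide caps along meridians until their boundaries pass through $e$. This can only decrease the measure of their union, and stereographic projection then turns them into half-spaces.

**Lemma 1.** *Let $0<t<1$. Let $v_j=b_je+\sqrt{1-b_j^2}\,u_j$ be finitely many points, with unit vectors $u_j\perp e$ and $|b_j|\le t$. Then*
$$\omega\Big\{\theta:\max_j\langle\theta,v_j\rangle>t\Big\}\ \ge\ \mathbb P\Big(\max_j\langle g,u_j\rangle>\lambda(t)\,s\Big).$$

*Proof.* Put $w_j=te+\sqrt{1-t^2}\,u_j$. Let $A_j$ be the set of $\theta$ for which $j$ is the first index maximizing $\langle\theta,u_l\rangle$ over $l$. Fix $j$ and write
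$$\theta=r(u_j\cos\tau+e\sin\tau)+y,\qquad y\perp e,u_j.$$
Given $y$, the radius $r$ is fixed and $\tau$ is uniform on the circle. The set $A_j$ is defined by the inequalities
$$r\cos\tau\,(1-\langle u_j,u_l\rangle)\ge\langle y,u_l\rangle,$$
which are strict for $l<j$. Its section is therefore an arc centered at $\tau=0$, possibly empty or full.

The cap $\langle\theta,v_j\rangle>t$ has section $r\cos(\tau-\arcsin b_j)>t$. This is an arc centered at $\arcsin b_j$ whose length does not depend on $b_j$. The overlap of two arcs of given lengths is nonincreasing in the distance between their centers. Since $|b_j|\le t$,
$$\omega\big(A_j\cap\{\langle\theta,v_j\rangle>t\}\big)\ge\omega\big(A_j\cap\{\langle\theta,w_j\rangle>t\}\big).$$
On $A_j$ we have $\langle\theta,w_j\rangle=\max_l\langle\theta,w_l\rangle$. Summing over $j$ gives
$$\omega\Big\{\max_j\langle\theta,v_j\rangle>t\Big\}\ge\omega\Big\{\max_j\langle\theta,w_j\rangle>t\Big\}.$$

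Now let $\theta_0=\langle\theta,e\rangle$ and $\Theta=(\theta-\theta_0e)/(1-\theta_0)$. The inequality $\langle\theta,w_j\rangle>t$ is equivalent to $\langle\Theta,u_j\rangle>t/\sqrt{1-t^2}$. The law of $\Theta$ is rotation invariant in $e^\perp$, and $|\Theta|^2=(1+\theta_0)/(1-\theta_0)$. As $(1+\theta_0)/2$ has the Beta$(\nu/2,\nu/2)$ law, $|\Theta|^2$ is distributed as a ratio of two independent $\chi^2_\nu$ variables. Hence $\Theta$ has the law of $g/(\sqrt\nu\,s)$. $\square$

Apply the lemma to the points $\pm v(x)$, with $t=N(e)$. It gives
$$\pi_1\ \ge\ \mathbb P^*\big(N_0(g)>Ts\big). \tag{A.1}$$
If $T\le\hat c_t$, the right side is at least $\gamma$. Since $\pi_1$ is uniform, the first assertion of Theorem 1 follows.

### A.3 Comparison of the normal and Student thresholds

**Lemma 2.** $\ \mathbb P^*(N_0(g)>\hat cs)\ge\gamma+a\min(1,\hat c^2/n)$.

*Proof.* Let $z=\Phi^{-1}(1-\gamma)>0$. By (F1), a supporting line at $\hat c$ gives a number $L\ge\hat c$ such that
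$$\mathbb P^*(N_0(g)\le\hat cs)\le\mathbb E\,\Phi\big(z+L(s-1)\big),$$
the expectation being over $s$. Let $f_1$ be the odd function equal to $\Phi(z+y)-\Phi(z)$ for $y\ge0$. Let $f_2(y)=2\Phi(z)-\Phi(z+y)-\Phi(z-y)$. Then
$$\Phi(z+y)-\Phi(z)=f_1(y)-f_2((-y)_+).$$

We claim that $\mathbb Ef_1(L(s-1))\le0$. With $\kappa(y)=\mathbb P(s<1-y)-\mathbb P(s>1+y)$, this expectation equals
$$-\int_0^\infty L\varphi(z+Ly)\,\kappa(y)\,dy .$$
On $(0,1)$, the derivative $\kappa'$ has the sign of $(\nu-1)\log\frac{1+y}{1-y}-2\nu y$, a convex function vanishing at zero. On $(1,\infty)$, $\kappa'>0$. So $\kappa$ first decreases and then increases to its limit $0$. It is therefore nonnegative up to some point and nonpositive afterwards. Moreover $\int_0^\infty\kappa=1-\mathbb Es\ge0$. The weight $\varphi(z+Ly)$ is positive and decreasing, which proves the claim.

For $y>0$ we have $f_2'(y)=\varphi(z-y)-\varphi(z+y)>0$, and $f_2''(0)=2z\varphi(z)>0$. Hence $f_2(y)\ge a\min(1,y^2)$. Finally, $\mathbb P(1-s\ge\frac12\nu^{-1/2})$ is positive for every $\nu$ and has a positive limit. Thus $\mathbb Ef_2(L(1-s)_+)\ge a\min(1,L^2/n)$. $\square$

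Lemma 2 gives $\hat c\le\hat c_t$. Together with (A.1) it gives
$$\{T\le\hat c\}\subset\big\{\pi_1\ge\gamma+a\min(1,\hat c^2/n)\big\},\qquad\text{and in particular}\quad\Delta\ge a/n. \tag{A.2}$$
This proves Theorem 1 for finite $D$.

## B. Proofs of Theorems 2 and 3

We show that $\pi_2$, and then $\pi_3$, are nearly uniform. We then determine the level of $\pi_3$ that corresponds to the threshold $\hat c$.

### B.1 Preliminary estimates

Let $\psi_k(t)\propto(1-t^2)^{(k-3)/2}$ be the density of one coordinate on $S^{k-1}$, and $\Psi_k(t)=\int_t^1\psi_k$ its upper tail, which is zero for $t\ge1$.

Consider a finite symmetric set $V\subset S^{k-1}$, and partition the sphere, up to null sets, according to the nearest point $v\in V$. In the cell of $v$, write $\theta=tv+\sqrt{1-t^2}\,w$ with $w\perp v$. The uniform measure becomes $\psi_k(t)\,dt\,dw$, and $t=\max_{v'\in V}\langle\theta,v'\rangle$. The cell is defined by the inequalities $t(1-\langle v,v'\rangle)\ge\sqrt{1-t^2}\,\langle w,v'\rangle$. So for fixed $w$ it is a segment $t_*(v,w)\le t\le1$.

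It follows that the maximum has a density of the form
$$J(t)\psi_k(t),\quad0<t<1,\qquad\text{with }J\ge0\text{ nondecreasing}. \tag{B.1}$$
For $k\ge16$ and $t\le1/2$, the function $\psi_k$ changes by a bounded factor on $[t,t+1/(\sqrt k+kt)]$. Since $J(t)\Psi_k(t)\le1$,
$$J(t)\psi_k(t)\le C(\sqrt k+kt),\qquad0<t\le1/2. \tag{B.2}$$

Let $F_S$ be the distribution function of $N_0$ under $\omega_e$, so that $\pi_3=1-F_S(N(e))$ and $F_S(\hat q)=1-\gamma$. For $n\ge3$ it is continuous, and strictly increasing where its values lie in $(0,1)$. Let $F_B$ be the distribution function of $N_0(Y)$, with $Y$ uniform on the unit ball of $e^\perp$. By (F4), $F_B$ is log-concave. Polar coordinates give
$$F_B(t)=\mathbb E\,F_S(t/|Y|)\ge F_S(t),\qquad tF_B'(t)=\nu\big(F_B(t)-F_S(t)\big). \tag{B.3}$$

**Lemma 3.** *If $F_S(q)=F_B(q_B)\in[1/4,1)$, then $q(1-4/\nu)\le q_B\le q$.*

*Proof.* By (B.3), $F_B(q)>F_S(q)$. Hence $q_B\le q$ and $F_B'(q)>0$. Log-concavity gives $F_B'\ge F_B'(q)/4$ on $[q_B,q]$. Therefore
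$$(q-q_B)F_B'(q)/4\le F_B(q)-F_B(q_B)=qF_B'(q)/\nu.\qquad\square$$

The condition $c\le\epsilon\sqrt n$ used below forces $n$ to be large when $\epsilon$ is small. The other constants are unaffected when $\epsilon$ is decreased.

**Lemma 4.** *Suppose $c\le\epsilon\sqrt n$. There are a number $K\le Cc$, with $1\le K\le\sqrt\nu/4$, and an event $\Omega$ of probability at least $1-C/n$, depending only on the residuals, on which*
$$1/2\le\hat\sigma/\sigma\le2\ \text{ on }D,\qquad ac\le\hat c\le Cc,\qquad\omega_e\{N_0>K/\sqrt\nu\}\le\gamma/8 .$$
*Also $\omega\{N>K/\sqrt n\}\le\gamma/8$ with probability at least $1-C/n$.*

*Proof.* Let $\zeta_0(x)$ be the projection of $\zeta(x)$ on $e^\perp$, so that $|\zeta_0|=\sqrt\nu\,\hat\sigma/\sigma$. By (F3), the bounds on $\hat\sigma/\sigma$ fail with probability at most $2e^{-an}$.

Put $L(\theta)=\max_x|\langle\theta,\zeta_0(x)\rangle|$. The values of $L$ on an orthonormal basis of $e^\perp$ are independent copies of $M$, a fact also used by Koning (2023). The proportion of them that exceed $y$ has mean $\mathbb P(M>y)$ and variance at most $1/(4\nu)$. Averaging over bases shows that the same holds for $\omega_e\{L>y\}$.

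Choose $y_0,y_1$ with $\mathbb P(M>y_0)=0.8$ and $\mathbb P(M>y_1)=\gamma/16$. Both are comparable to $c$. By Chebyshev's inequality, with probability at least $1-C/n$,
$$\omega_e\{L>y_0\}\ge0.7,\qquad\omega_e\{L>y_1\}\le\gamma/8,\qquad L/2\le\sqrt\nu N_0\le2L.$$
Take $K=2y_1$. The variable $N_0(g)$ has the law of $s\sqrt\nu N_0(\theta)$ with $\theta\sim\omega_e$, and $\mathbb P(1/2\le s\le2)\to1$. Thus $y_0/4\le\hat c\le4y_1$ on this event. The last assertion follows by the same argument in $\mathbb R^n$. $\square$

### B.2 Restriction to the equator

We use the spectrum of the spherical Radon transform to show that most equators are representative of the sphere. Klartag and Regev (2011) use it for a similar purpose.

**Lemma 5.** *If $c\le\epsilon\sqrt n$ and $\alpha\in[\gamma/2,3/4]$, then $|\mathbb P(\pi_2\ge\alpha)-(1-\alpha)|\le Cc/n$. For any $c$ and $n\ge3$, $\mathbb P(\pi_2<\gamma)\le\gamma+\frac54\nu^{-2/3}$.*

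*Proof.* By rotation invariance we may fix the points $v(x)$ and let $e$ have law $\omega$. For $\ell\in(0,1)$, define $t_\ell$ by $\omega\{N>t_\ell\}=\ell$, and put
$$H_\ell(e)=\omega_e\{N>t_\ell\}-\ell.$$
By monotonicity,
$$\pi_1>\ell\ \Rightarrow\ \pi_2\ge\ell+H_\ell(e),\qquad\pi_1<\ell\ \Rightarrow\ \pi_2\le\ell+H_\ell(e). \tag{B.4}$$

*Step 1: global bounds.* Averaging over equators annihilates spherical harmonics of odd degree. It multiplies those of even degree $j\ge2$ by $\pm r_j$, where
$$r_2=1/\nu,\qquad r_{j+2}/r_j=(j+1)/(n+j-1)$$
(Groemer, 1996, Section 3.4). Hence $\|H_\ell\|_2^2\le1/(4\nu^2)$. By (B.4) and Chebyshev's inequality,
$$\omega\{\pi_2<\gamma\}\le\gamma+\delta+1/(4\nu^2\delta^2).$$
The choice $\delta=\nu^{-2/3}$ proves the second assertion.

The Laplace eigenvalue in degree $j$ is $j(j+n-2)$. For $n\ge5$, the ratio of consecutive terms of the sequence $r_j^2\,j(j+n-2)$, $j=2,4,\dots$, is at most
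$$\Big(\frac{(j+1)(j+2)}{j(n+j-1)}\Big)^2\le1.$$
So $H_\ell$ belongs to the Sobolev space $W^{1,2}$, with
$$\|H_\ell\|_2\le C/n,\qquad\|\nabla H_\ell\|_2\le C/\sqrt n. \tag{B.5}$$

*Step 2: a bound on thin shells.* By Lemma 4, at a cost of $C/n$ we may assume the rotation-invariant condition $t_{\gamma/8}\le K/\sqrt n$. Use the segments of Section B.1 for the points $\pm v(x)$, and put $\eta=1/(K\sqrt n)$.

If $t\le K/\sqrt n$ belongs to a segment, so does $[t,t+\eta]$. On that interval $\psi_n$ changes by a bounded factor and $|d\theta/dt|\le2$. For a smooth function $H$, restricted to the segment,
$$H(t)^2\le\int_t^{t+\eta}\big(\eta^{-1}H^2+4|H||\nabla H|\big)\,dt'.$$
Consequently
$$\psi_n(t)H(t)^2\le C\int_{t_*}^1\big(K\sqrt n\,H^2+|H||\nabla H|\big)\psi_n\,dt'.$$
Integrate over $t$ in an interval $I\subset[0,K/\sqrt n]$ and over all segments. This gives
$$\int_{\{N\in I\}}H^2\,d\omega\le C|I|\big(K\sqrt n\,\|H\|_2^2+\|H\|_2\|\nabla H\|_2\big),$$
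and the inequality extends to $W^{1,2}$ by density.

For $\gamma/8\le\ell_1<\ell_2\le7/8$, (F2) gives $t_{\ell_1}-t_{\ell_2}\le C(\ell_2-\ell_1)/\sqrt n$. With (B.5) we obtain, for every $\ell$,
$$\int_{\{\ell_1\le\pi_1\le\ell_2\}}H_\ell^2\,d\omega\le CK(\ell_2-\ell_1)/n^2. \tag{B.6}$$

*Step 3: summation.* Let $\delta_j=2^j/n$, and let $j_*$ be the last index with $\delta_j\le\gamma/8$. If $\pi_1>\alpha+\delta_j$ and $\pi_2<\alpha$, then $|H_{\alpha+\delta_j}(e)|>\delta_j$ by (B.4). Apply (B.6) on each shell $\alpha+\delta_j<\pi_1\le\alpha+\delta_{j+1}$ with $j<j_*$, and (B.5) beyond the last shell. This yields
$$\omega\{\pi_2<\alpha\le\pi_1\}\le\frac1n+\sum_{0\le j<j_*}\frac{CK}{n^2\delta_j}+\frac C{n^2}\le\frac{CK}n.$$
The levels $\alpha-\delta_j$ give the same bound for $\omega\{\pi_1<\alpha\le\pi_2\}$. Since $\pi_1$ is uniform and $K\le Cc$, the lemma follows. $\square$

### B.3 Normalization by the residuals

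We need an anti-concentration bound for a window of random width. It adapts the argument of Nazarov (2003).

**Lemma 6.** *Let $(T(x))_{x\in D}$ be a centered Gaussian vector with standard deviations in $[1/2,2]$. Put $T=\max_x|T(x)|$ and $Q=\sum_xw_xT(x)^2$, where the $w_x\ge0$ sum to one. For $y,\eta>0$,*
$$\mathbb P\big(y-\eta(4+Q)<T\le y\big)\le C(1+y)\eta .$$

*Proof.* Write $T=\max_j\langle\xi,a_j\rangle$, with $\xi$ a standard Gaussian vector and the $a_j$ distinct, of norm in $[1/2,2]$. As a function of $\xi$, $\sqrt Q$ is 2-Lipschitz.

Fix $t>0$. Extend each face $\{T=\langle\xi,a_j\rangle=t\}$ of the polyhedron $\{T\le t\}$ outwards, in the direction of $a_j$, by a distance $1/(1+t)$. The resulting prisms are disjoint outside the polyhedron, by uniqueness of the nearest point in a convex set. Along each normal segment, the Gaussian density decreases by a factor of at most $e^{5/2}$, and $\sqrt Q$ changes by at most 2.

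The integral of the Gaussian density over the part of the surface $\{T=t\}$ where $\eta(4+Q)>y-t$ is therefore at most
$$C(1+t)\,\mathbb P\Big(\eta\big(4+(\sqrt Q+2)^2\big)>y-t\Big).$$
Integrate over $0<t\le y$ by the coarea formula, using $|\nabla T|\ge1/2$ and $\mathbb EQ\le4$. $\square$

**Lemma 7.** *If $c\le\epsilon\sqrt n$ and $\alpha\in[\gamma/2,3/4]$, then $|\mathbb P(\pi_3\ge\alpha)-(1-\alpha)|\le Cc^2/n$.*

*Proof.* For $y\perp e$ we have $N(y)=\max_x\sqrt{1-b(x)^2}\,|\langle y,u(x)\rangle|\le N_0(y)$. Thus $\pi_2\le\pi_3$. By Lemma 5, it suffices to bound the probability that $\pi_2<\alpha\le\pi_3$.

Fix residuals in $\Omega$. Define $q$ and $q_B$ by $F_S(q)=F_B(q_B)=1-\alpha$, and note that $q\le K/\sqrt\nu\le1/4$. By (F4), the function
$$\Lambda\big((t_x)\big)=\log\mathbb P^*\big(|\langle Y,u(x)\rangle|\le t_x\text{ for all }x\big)$$
is concave and nondecreasing on $(0,\infty)^D$. Take a supergradient at $(q_B,\dots,q_B)$. It is nonnegative and nonzero, so it can be normalized into weights $w_x$ of sum one. These weights depend only on the residuals. Put $Q=\sum_xw_xT(x)^2$ and $t=N(e)$.

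Suppose $\pi_2<\alpha$. Then $\mathbb P^*(N(Y)\le t)\ge\omega_e\{N\le t\}>1-\alpha$. In other words, $\Lambda$ exceeds $\Lambda(q_B,\dots,q_B)$ at the point
$$t_x=\frac t{\sqrt{1-b(x)^2}}=t\sqrt{1+T(x)^2/\nu}.$$
The supergradient inequality and Lemma 3 give
$$t\Big(1+\frac Q{2\nu}\Big)\ge\sum_xw_xt_x>q_B\ge q\Big(1-\frac4\nu\Big),$$
and hence $t>q(1-(4+Q)/\nu)$. If also $\pi_3\ge\alpha$, then $t\le q$.

The function $\lambda$ is convex on $[0,1)$, and $q\lambda'(q)\le2\lambda(q)$. With $y=\lambda(q)\le2K$, we conclude that
$$y-\frac{2y}\nu(4+Q)<T\le y .$$
Given the residuals, $(T(x))$ is centered Gaussian with standard deviations $\sigma/\hat\sigma\in[1/2,2]$. Lemma 6 bounds the conditional probability of the last event by $Cc^2/n$. $\square$

*Proof of Theorem 3 for finite $D$.* The events $\{T\le\hat c_\circ\}$ and $\{\pi_3\ge\gamma\}$ coincide. Since $\pi_3\ge\pi_2$, Lemma 5 gives the last assertion of the theorem. The first assertion is trivial if $c>\epsilon\sqrt n$. Otherwise it follows for $\hat c_\circ$ from Lemma 7.

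Next, $\hat c_I=\lambda(q_I)$, where $\Psi_{\nu+1}(q_I)=\Psi_\nu(\hat q)$. For $t>0$ the tail $\Psi_k(t)$ decreases with $k$, and a coordinate of $Y$ has density $\psi_{\nu+2}$. Lemma 3, applied to a single unit vector, therefore gives $\hat q(1-4/\nu)\le q_I\le\hat q$. Its hypothesis holds because $1-2\Psi_\nu(\hat q)\ge F_S(\hat q)=1-\gamma$. On $\Omega$ it follows that $\hat c_\circ(1-8/\nu)\le\hat c_I\le\hat c_\circ\le2K$. By Lemma 6, $\mathbb P(\hat c_I<T\le\hat c_\circ)\le Cc^2/n$. $\square$

### B.4 The effective level of the plug-in threshold

Put $\hat t=\lambda^{-1}(\hat c)=\hat c/\sqrt{\nu+\hat c^2}$ and $\hat\gamma=1-F_S(\hat t)$. Then
$$\{\pi_3>\hat\gamma\}\subset\{T\le\hat c\}\subset\{\pi_3\ge\hat\gamma\}. \tag{B.7}$$
The next lemma holds for every realization of the data.

**Lemma 8.** *(i) $\hat\gamma\le\gamma+C\hat c^4/n$. (ii) If $\nu\ge3$ and $\hat c^2\le\nu$, then $\hat\gamma\ge\gamma+a\min(1,\hat c^3/n)$.*

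*Proof.* Let $t_0=\hat c/\sqrt\nu$. Expectations are taken with the data fixed. The definition of $\hat c$ reads
$$\mathbb E\,F_S(t_0/s)=1-\gamma. \tag{B.8}$$

(i) We may assume that $\hat c^4/n$ is small, so that $t_0\le1/4$ and $\nu\ge16$. For all $r>0$,
$$|F_S(rt_0)-F_S(t_0)|\le C\hat c^2|r-1|. \tag{B.9}$$
This follows from (B.2) when $r\le2$ and is trivial otherwise.

Take $r=1/|Y|$, for which $\mathbb E(r-1)=1/(\nu-1)$. By (B.3),
$$F_B(t_0)-F_S(t_0)\le C\hat c^2/n,\qquad t_0F_B'(t_0)\le C\hat c^2 .$$
Taking $r=1/s$ and using (B.8) gives $F_S(t_0)\ge1-\gamma-C\hat c^2/\sqrt n\ge1/4$.

Put $A=F_B(t_0)\ge1/4$ and $U=A^{-1}t_0F_B'(t_0)(1/s-1)$. By log-concavity,
$$F_S(t_0/s)\le F_B(t_0/s)\le\min(1,Ae^U)\le A(1+U)+U^2 .$$
Both $\mathbb E(1/s-1)$ and $\mathbb E(1/s-1)^2$ are $O(1/n)$. So (B.8) yields
$$1-\gamma\le A+C\hat c^4/n\le F_S(t_0)+C\hat c^4/n.$$
Finally, apply (B.9) with $r=\hat t/t_0=(1+\hat c^2/\nu)^{-1/2}$.

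(ii) By (B.1), for $0<t<1$ and every $y>0$,
$$F_S(y)-F_S(t)\ge J(t)\big(\Psi_\nu(t)-\Psi_\nu(y)\big).$$
Put $y=t_0/s$ and take expectations. Since $\mathbb E\Psi_\nu(t_0/s)=1-\Phi(\hat c)$, we find that
$$\Psi_\nu(t)\ge1-\Phi(\hat c)\quad\Longrightarrow\quad F_S(t)\le1-\gamma. \tag{B.10}$$

We now use a transformation of the kind studied by Wallace (1959). If $\theta_1$ has density $\psi_\nu$, the density of $(-\nu\log(1-\theta_1^2))^{1/2}$ at $y>0$, divided by $\varphi(y)$, is proportional to
$$e^{x/2}\Big(\frac x{1-e^{-x}}\Big)^{1/2},\qquad x=y^2/\nu.$$
This ratio is increasing, so the variable is stochastically larger than $|N(0,1)|$. Thus (B.10) applies to $t_1=(1-e^{-x})^{1/2}$ with $x=\hat c^2/\nu\le1$.

We have $t_1+\hat t\le2\sqrt x$ and
$$t_1^2-\hat t^{\,2}=\frac1{1+x}-e^{-x}\ge\frac{x^2}{11}.$$
Hence $t_1-\hat t\ge x^{3/2}/22$. By (F2), $\Phi^{-1}(F_S(\hat t))\le\Phi^{-1}(1-\gamma)-a\hat c^3/n$, which proves (ii). $\square$

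*Proof of Theorem 2 for finite $D$.* For the upper bound we may assume that $c^4/n$ is small. Choose $C$ so that, by Lemmas 4 and 8(i), $\hat\gamma<\alpha:=\gamma+Cc^4/n\le3/4$ on $\Omega$. By (B.7) and Lemma 7,
$$\mathbb P(T\le\hat c)\ge\mathbb P(\pi_3\ge\alpha)-C/n\ge1-\gamma-Cc^4/n.$$

For the lower bound, first let $c\le\epsilon\sqrt n$. On $\Omega$, Lemma 8(ii) gives $\hat\gamma\ge\alpha:=\gamma+a\min(1,c^3/n)$, and we may take $a\le1/4$. By (B.7) and Lemma 7,
$$\Delta\ge a\min(1,c^3/n)-Cc^2/n.$$
Since $c^2/n\le\max(\epsilon^2,1/c)\min(1,c^3/n)$, this suffices when $\epsilon$ is small and $c$ exceeds a large constant. When $c$ or $n$ is bounded by a constant, (A.2) suffices.

It remains to treat $c>\epsilon\sqrt n$ with $n$ large. Adding one point to the index set increases $\mathbb EM$ by at most one. By (F1), some subset of $D$ therefore has ideal threshold between $a\sqrt n$ and $\epsilon\sqrt n$. Apply Lemma 4 to this subset. As $\hat c$ increases with the index set, $\hat c\ge a\sqrt n$ with probability at least $1-C/n$. Then (A.2) gives $\Delta\ge a-C/n\ge a/2$. $\square$

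## C. Remaining proofs

### C.1 Passage to a general index set

Let finite sets $D_j$ increase to $D_0$. The corresponding statistics $T_j$ increase to $T$. Left quantiles are continuous along increasing sequences of random variables, so $c_j\uparrow c$, and $k_j\uparrow k$ for each of the four estimated thresholds.

If $T_j\le k_j$ infinitely often, then $T\le k$. Hence $\mathbb P(T\le k)\ge\limsup_j\mathbb P(T_j\le k_j)$, and every lower bound on coverage carries over.

For the upper bounds, take $\gamma'<\gamma$. The conditional laws defining $\hat c$ and $\hat c_t$ are atomless laws on $(0,\infty)$, so $k(\gamma)<k(\gamma')$ for these two thresholds. Therefore $T\le k(\gamma)$ implies $T_j\le k_j(\gamma')$ for all large $j$, and
$$\mathbb P(T\le k(\gamma))\le\liminf_j\mathbb P(T_j\le k_j(\gamma')).$$
Let $\gamma'\uparrow\gamma$, using (F1) and the local uniformity of the constants.

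For $\hat c_\circ$ and $\hat c_I$ we may assume $c\le\epsilon\sqrt n$. The bound (B.2) is uniform in $j$, so the limiting law of $N_0$ has no atoms below $1/2$. The same argument thus applies on $\{\hat q\le1/4\}$, an event of probability at least $1-C/n$ by Lemma 4. This completes the proofs of Theorems 1–3. $\square$

### C.2 Proof of Corollary 1

The inequality of Anderson (1955) states that translating a symmetric convex set cannot increase its centered Gaussian measure. Apply it conditionally on the residuals, on each $D_j$ with the threshold $\hat c$, and let $j\to\infty$. This gives $\mathbb P(\mu\in B(\hat c))\le\mathbb P(T\le\hat c)$, and hence the lower bound.

For the upper bound, assume $c\le\epsilon\sqrt n$ and $\beta<\infty$. The band contains $\mu$ whenever $\hat\sigma\ge\sigma/2$ on $D_0$ and $T\le\hat c-2\beta$. On a finite index set, Theorem 2, Lemma 4 and Lemma 6 with $\eta=\beta/2$ show that this event has probability at least $1-\gamma-C(c^4/n+c\beta)$. The bound passes to the limit as in Section C.1. $\square$

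### C.3 Proof of Proposition 1

The orders of $c$ are standard. In each case Theorem 2 supplies one of the two bounds on $\Delta$.

(i) By (A.2) we may assume that $c$ is large. The inequality of Šidák (1967) states that, for given variances, independence minimizes the centered Gaussian probability of a symmetric box. Hence $\hat c\le c$. The $T(x)$ are independent Student variables, so
$$\mathbb P(T\le\hat c)\le\big(1-\mathbb P(|t_\nu|>c)\big)^p.$$
The logarithm of the ratio of the Student density to $\varphi$ is increasing on $[1,\infty)$. With $x=c^2/\nu$, its value at $c$ is at least
$$\frac\nu2\big(x-\log(1+x)\big)-\frac12\log(1+x)-\frac C\nu .$$
Since $x-\log(1+x)\ge\min(x,x^2)/6$, this is at least $\delta:=a\min(1,c^4/n)$ for large $c$.

With $\eta=2(1-\Phi(c))$, we have $(1-\eta)^p=1-\gamma$. Therefore
$$\mathbb P(T\le\hat c)\le\big(1-(1+\delta)\eta\big)^p\le(1-\gamma)^{1+\delta}\le1-\gamma-a\delta .$$

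(ii) We may assume $r^{3/2}\le n/2$. The $u(x)$ then fill the unit sphere of an $r$-dimensional subspace, so $\hat c=c$ is the quantile of $\chi_r$. Also $T^2$ is Hotelling's statistic, so $T$ has the law of $\chi_r/S$ with an independent $S=\chi_{n-r}/\sqrt\nu$.

The distribution function $F$ of $\chi_r$ has first and second derivatives bounded on $(0,\infty)$, uniformly in $r$. Moreover $|\mathbb ES-1|\le Cr/n$ and $\mathbb E(S-1)^2\le C(1/n+r^2/n^2)$. Taylor's formula gives
$$\Delta=F(c)-\mathbb EF(cS)\le C\Big(\frac{cr}n+\frac{c^2}n+\frac{c^2r^2}{n^2}\Big)\le\frac{Cc^3}n.\qquad\square$$

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* **38**, 51–82.

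Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123**, 259–281.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21**, 1735–1765. arXiv:0908.1980.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

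Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

Groemer, H. (1996). *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press.

Hothorn, T., Bretz, F. and Westfall, P. (2008). Simultaneous inference in general parametric models. *Biom. J.* **50**, 346–363.

Imai, S. (2026). Satterthwaite-type approximation for suprema of Studentized empirical processes. arXiv:2612.45061.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM Symposium on Theory of Computing*, 31–40.

Koike, Y. (2026). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koning, N. W. (2023). More power by using fewer permutations. arXiv:2307.12832.

Langsrud, Ø. (2005). Rotation tests. *Statist. Comput.* **15**, 53–60.

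Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. *J. Roy. Statist. Soc. Ser. B* **85**, 842–868.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* **1807**, 169–187.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633.

Telschow, F. J. E. and Schwartzman, A. (2022). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. *J. Statist. Plann. Inference* **216**, 70–94.

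Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* **30**, 1121–1130.

Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
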